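\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Incentives to Invite and to Accept:\\ Deadline Values and the Permission Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players in a monotone cooperative game recruit one another along a directed acyclic graph (DAG). Zhang and Zhao asked which reward mechanisms make inviting a dominant strategy. Outside forests, a player can also manipulate by declining some of her invitations. We consider mechanisms that are defined on all finite DAGs and are efficient, additive, anonymous, strongly monotone in the permission-restricted game, and unaffected by null leaves. Within this class we give a necessary and sufficient condition for invitation incentives, and then study the mechanisms under which neither withholding nor declining pays. On forests these are exactly a new family, the \emph{deadline values}, in which each invitee draws a random time interval. Under a non-anticipation condition, the same classification holds on all DAGs. Without that condition we show that the winning rule of the DARPA red balloon challenge has no such extension, and that equal division in two three-player instances forces the permission Shapley value on every DAG and every monotone game.
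\end{abstract}

\section{Introduction}

A project that recruits through a social network must divide its proceeds so that members are willing to bring in others, including their competitors. Zhang and Zhao~\cite{ZZ} modelled this as a cooperative game on a DAG of invitations and called the required property \emph{diffusion incentive compatibility} (DIC). On forests they obtained it from the permission Shapley value with arbitrary weights depending on depth. The weights let the designer favour newcomers. One choice gives the rule that won the DARPA red balloon challenge~\cite{Pickard}, where the finder receives twice as much as the person who recruited her. They left open the characterization of DIC mechanisms, a question repeated in~\cite{Zhao}.

Passing from forests to DAGs creates a second incentive problem. In a forest, a player has one invitation and must accept it to take part. In a DAG she may have several, and she can decline some of them, for example to appear further from the initial players. An edge is recorded only if both of its endpoints cooperate. We call a mechanism \emph{two-sided DIC} if no player gains by withholding or declining invitations. On forests this adds nothing to DIC. \emph{We ask which ways of sharing rewards remain available when both incentives must hold on every DAG.}

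We work with \emph{standard} mechanisms: those that are efficient, additive, anonymous, strongly monotone in the permission-restricted game, and unaffected by the removal of a null leaf. One accepted invitation suffices to join, so permission is disjunctive. All the depth-weighted permission Shapley values are standard. Our results are as follows.
\begin{itemize}
\item We give a necessary and sufficient condition for a standard mechanism to be DIC, and another for it to be two-sided DIC (Theorem~\ref{thm:dic}).
\item We introduce \emph{deadline values}, which are standard and two-sided DIC (Theorem~\ref{thm:suff}). Our main theorem is the converse. Every standard two-sided DIC mechanism agrees with a deadline value on all forests. It does so on all DAGs if the weight it puts on a contribution to a coalition ignores the invitations sent by players outside that coalition (Theorem~\ref{thm:main}).
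\item Under a standard two-sided DIC mechanism, a player in a forest never earns more than her inviter, unless the inviter is an initial player (Theorem~\ref{thm:fair}). This excludes the DARPA rule. A depth-weighted rule on forests extends to such a mechanism exactly when all non-initial players have equal weights (Corollary~\ref{cor:weights}).
\item A standard two-sided DIC mechanism that divides equally in two specified three-player instances is the permission Shapley value on all DAGs and all monotone games (Theorem~\ref{thm:rigid}).
\end{itemize}

The disjunctive permission value is due to Gilles and Owen~\cite{GO}. Van den Brink~\cite{vdB} axiomatized it using a version of Myerson's fairness~\cite{Myerson}, which requires the two endpoints of an edge to gain \emph{equally} from it. Two-sided DIC asks only that neither loses, and so corresponds to Myerson's stability. Stability of permission structures is studied in~\cite{Streekstra}, and the cutting of incident edges in cost sharing in~\cite{ZZGZ}. Rahwan et al.~\cite{Rahwan} proposed the Shapley value for referral trees on grounds of fairness, and Li et al.~\cite{LHZ} characterized diffusion incentives in auctions. We use two classical ideas from the theory of values: Weber's derivation of random orders from efficiency~\cite{Weber}, and the use of exchangeability over unbounded populations, as in Dubey, Neyman and Weber~\cite{DNW}. The difficulty here is that the random order may depend on the network, and the incentive constraints concern only one step of it at a time.

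Section~2 sets out the model, and Section~3 characterizes the incentive constraints. Section~4 defines deadline values, Section~5 proves the classification, and Section~6 applies it to query networks and the permission Shapley value.

\section{The Model}

A \emph{network} is a finite DAG $G=(N,E)$. An edge $(p,j)$ is an invitation sent by $p$ and accepted by $j$, and we call $p$ a \emph{parent} of $j$. Players without parents are \emph{initial}, and the others are \emph{invitees}. A \emph{leaf} has no outgoing edge. In a \emph{forest}, everyone has at most one parent. A set of players is \emph{ancestral} if it contains all parents of its members, and we identify it with the network it induces. We write $S+i$ and $S-i$ for adding and removing a player.

A \emph{game} is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Games are monotone unless we say otherwise. A coalition is \emph{autonomous} if each invitee in it has a parent in it. Let $\alpha(S)$ be the largest autonomous subset of $S$, and let $v^G(S)=v(\alpha(S))$. The \emph{permission Shapley value} is the Shapley value of $v^G$. For a positive function $f$, the \emph{$f$-weighted} version is the weighted Shapley value~\cite{KS} of $v^G$ in which a player at distance $k$ from the initial players has weight $f(k)$.

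A \emph{mechanism} assigns a reward vector $\phi(G,v)\in\mathbb R^N$ to every network and game.

\begin{definition}
A mechanism is \textbf{standard} if it has the following properties.
\begin{enumerate}
\item \emph{Efficiency:} $\sum_i\phi_i(G,v)=v(N)$.
\item \emph{Additivity:} $\phi(G,v+w)=\phi(G,v)+\phi(G,w)$.
\item \emph{Anonymity:} renaming the players in $G$ and $v$ renames their rewards.
\item \emph{Strong monotonicity:} if $v^G(S)-v^G(S-i)\ge w^G(S)-w^G(S-i)$ for all $S$, then $\phi_i(G,v)\ge\phi_i(G,w)$.
\item \emph{Null leaf out:} if $\ell$ is a leaf and $v(S)=v(S-\ell)$ for all $S$, then removing $\ell$ changes no other reward.
\end{enumerate}
\end{definition}

The fourth property is Young's axiom~\cite{Young} applied to $v^G$. The fifth is a weak form of the null player out axiom of Derks and Haller~\cite{DH}.

For $F\subseteq E$, let $G-F$ be obtained by deleting $F$ and then every player who can no longer be reached from the initial players of $G$. The game is restricted to the remaining players, and deleted players receive zero.

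\begin{definition}
A mechanism is \textbf{DIC} if $\phi_i(G,v)\ge\phi_i(G-F,v)$ for all $G$, $v$, $i$ and all sets $F$ of edges leaving $i$. It is \textbf{two-sided DIC} if this holds for all sets $F$ of edges entering or leaving $i$.
\end{definition}

Deviations by the other players simply produce another network, so these are dominant strategy requirements.

\section{Diffusion Incentives in a DAG}

\subsection{Depth Weights Can Be Manipulated}

The DARPA rule corresponds to the weights $f(0)=f(1)=1$, $f(2)=2$, $f(3)=4$, and so on~\cite{ZZ}. On DAGs these weights can be manipulated from either end of an edge.

\begin{example}
Take the edges $s\to a$, $s\to b$, $a\to b$ and the game $v(S)=\I(\{a,b\}\subseteq S)$, where $\I$ denotes an indicator. Player $b$ receives $1/3$. If she declines the invitation of $s$, her weight doubles and she receives $1/2$.

Next take the edges $s\to a$, $a\to j$, $i\to j$ and the game $v(S)=\I(S\cap\{i,j\}\ne\emptyset)$. With or without the edge $i\to j$, the restricted game is
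\[
\I(i\in S)+\I(\{s,a,j\}\subseteq S)-\I(\{i,s,a,j\}\subseteq S).
\]
Player $i$ receives $1-1/4$ if she invites $j$, and $1-1/5$ if she does not.
\end{example}

The second instance shows that the theorem in~\cite[Section~5]{ZZ}, which asserts DIC on DAGs for all non-decreasing $f$, does not hold as stated. This does not affect the results on forests in that paper. It also leaves open whether some other mechanism extends those rules to DAGs.

\subsection{Cascades}

We first describe the structure common to all standard mechanisms. For an autonomous set $A\ni i$, put $A^{-i}=\alpha(A-i)$. We call the move from $A^{-i}$ to $A$ a \emph{step of $i$}, and $A^{-i}$ its \emph{past}.

\begin{definition}
A \textbf{cascade} is a complete and transitive order $\preceq$ on the players, with ties allowed, together with a set of \emph{leaders}, such that:
\begin{enumerate}
\item every initial player leads, and no two leaders are tied;
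\item an invitee who leads comes strictly after her earliest parent, and every other invitee (a \emph{follower}) is tied with her earliest parent.
\end{enumerate}
\end{definition}

By going back through earliest parents, we see that each player is tied with exactly one leader, who is herself or an ancestor. If $i$ leads and $A=\{x:x\preceq i\}$, then $A$ is autonomous and $A^{-i}=\{x:x\prec i\}$. Conversely, any sequence of steps from $\emptyset$ to $N$ defines a cascade. Indeed, in a step of $i$, player $i$ is initial or has a parent in $A^{-i}$, while every other new member is an invitee with a parent in $A$ and none in $A^{-i}$.

A cascade pays $v(A)-v(A^{-i})$ to the leader $i$ of each step, and zero to followers. Its restriction to an ancestral set is again a cascade.

\begin{lemma}\label{lem:flow}
For a standard mechanism there are unique weights $m_i^G(A)\ge0$, indexed by the autonomous sets $A\ni i$, such that
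\begin{equation}\label{eq:rep}
\phi_i(G,v)=\sum_A m_i^G(A)\,[v(A)-v(A^{-i})].
\end{equation}
They are invariant under renaming, and for every ancestral $H\ni i$,
\begin{equation}\label{eq:proj}
m_i^H(B)=\sum_{A:\,A\cap H=B}m_i^G(A).
\end{equation}
Moreover, some random cascade on $G$ satisfies $\Pr(i\text{ leads and }\{x:x\preceq i\}=A)=m_i^G(A)$ for all $i$ and $A$.
\end{lemma}

\begin{proof}
The zero game pays zero by additivity, so rewards are non-negative by strong monotonicity. A non-negative additive map on a convex cone is positively homogeneous. Every game, monotone or not, is a difference of monotone games, so $\phi(G,\cdot)$ extends linearly to all games. The five properties carry over to the extension.

The marginal contributions of $i$ in $v^G$ are, apart from zeros, the numbers $v(A)-v(A^{-i})$. By strong monotonicity, $\phi_i$ is a non-decreasing linear function of them. The game $1_A(S)=\I(S=A)$ makes the number indexed by $A$ equal to one and the others zero. This gives~\eqref{eq:rep} and uniqueness, with $m_i^G(A)=\phi_i(G,1_A)$.

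Let $\ell\ne i$ be a leaf. Applying null leaf out to $1_B+1_{B+\ell}$ gives~\eqref{eq:proj} for $H=N-\ell$. Every ancestral set is reached by repeatedly removing leaves.

Finally, efficiency for the games $1_A$ says that the weights on steps form a unit flow from $\emptyset$ to $N$. Let $\pi(T)$ be the flow out of $T$. Start at $\emptyset$, and from $T$ take each step with probability equal to its weight divided by $\pi(T)$. By induction on $|T|$, this Markov chain visits each $T\ne N$ with probability $\pi(T)$. It therefore takes each step with the required probability.
\end{proof}

We say that a random cascade with these step probabilities \emph{represents} $\phi$. By~\eqref{eq:proj}, so do its restrictions to ancestral sets. We call the one just constructed the \emph{Markov cascade}.

\subsection{A Necessary and Sufficient Condition}

A family $\U$ of coalitions is \emph{increasing} if it is closed under taking supersets. For an autonomous set $T\not\ni i$, put
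\[
m_i^G(T,\U)=\sum_{A\in\U:\,A^{-i}=T}m_i^G(A),
\qquad p_i^G(T)=m_i^G(T,2^N).
\]

\begin{theorem}\label{thm:dic}
A standard mechanism is DIC if and only if
\begin{equation}\label{eq:dom}
m_i^G(T,\U)\ge m_i^{G-F}(T,\U)
\end{equation}
for all $G$, $i$, $T$, all increasing $\U$, and all sets $F$ of edges leaving $i$. In that case, for such $F$,
\begin{equation}\label{eq:past}
p_i^G(T)=p_i^{G-F}(T).
\end{equation}
It is two-sided DIC if and only if~\eqref{eq:dom} holds for all sets $F$ of edges incident to $i$ whose deletion leaves $i$ in the network.
\end{theorem}

\begin{proof}
The autonomous sets that avoid $i$ are the same in $G$ and $G-F$. For a step with past $T$,
\[
v(A)-v(T)=\int_0^\infty \I\big(v(A)>v(T)+c\big)\,dc,
\]
and each integrand is the indicator of an increasing family. So~\eqref{eq:dom} implies that deleting $F$ does not help $i$.

For the converse, fix $T$ and $\U$. Let $v(S)=1$ if $\alpha(S-i)\supsetneq T$, or if $\alpha(S-i)=T$ and $i\in S\in\U$. Let $v(S)=0$ otherwise. This game is monotone, and in both networks $v(A)-v(A^{-i})=\I(A^{-i}=T,\ A\in\U)$. Its incentive constraint is therefore~\eqref{eq:dom}.

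If all edges of $F$ leave $i$, then $i$ and her ancestors induce the same network in $G$ and $G-F$. By~\eqref{eq:proj}, the two sides of~\eqref{eq:past} have the same sum over $T$. Since~\eqref{eq:dom} compares them term by term, they are equal.
\end{proof}

Intuitively, a player's invitations must not affect whether she leads or who precedes her. Given her past, they can only enlarge, in distribution, the group that enters with her.

The following property will determine how far the classification extends beyond forests.

\begin{definition}
A standard mechanism is \textbf{non-anticipating} if $m_i^G(A)=m_i^{G-F}(A)$ whenever every edge of $F$ starts outside $A$.
\end{definition}

In words, the probability of a step does not depend on invitations from players who enter later.

\section{Deadline Values}

A \emph{schedule} is a pair $(\mu,\lambda)$. Here $\mu$ is an atomless probability measure on $\mathbb R$, and $\lambda$ is a probability measure on pairs $(d,\tau)$ with $d\le\tau$, under which $\tau$ has no atoms.

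\begin{definition}
Draw a schedule from a distribution that depends on neither the network nor the game. Given the schedule, the players draw independently. An initial player $i$ draws $\tau_i$ from $\mu$ and leads at time $t_i=\tau_i$. An invitee $j$ draws $(d_j,\tau_j)$ from $\lambda$. With $e_j=\min\{t_p:p\text{ is a parent of }j\}$, she
\[
\begin{cases}
\text{leads at time }t_j=\tau_j &\text{if }e_j<d_j,\\
\text{follows at time }t_j=e_j &\text{otherwise.}
\end{cases}
\]
Ordering the players by their times gives a cascade almost surely. Its expected payments form a \textbf{deadline value}.
\end{definition}

An invitee who is reached before her deadline waits for her own turn and is paid for it. If she is reached too late, she enters at once, and the current leader is paid for her contribution.

If $d=\tau$ always, then $t_j=\max(e_j,\tau_j)$ and $\{x:t_x\le u\}=\alpha(\{x:\tau_x\le u\})$. The payments are then the marginal contributions in $v^G$ along the order of the $\tau_x$. When all the $\tau_x$ have the same distribution, we obtain the permission Shapley value.

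\begin{example}
Let $\mu$ be uniform on $[0,1]$, and let $d$ and $\tau$ be the minimum and maximum of two independent uniform variables. On the chain $s\to a\to b$ with $v(S)=\I(b\in S)$, the rewards of $s,a,b$ are $8/15$, $3/10$ and $1/6$.
\end{example}

\begin{theorem}\label{thm:suff}
Every deadline value is standard, non-anticipating and two-sided DIC.
\end{theorem}

\begin{proof}
(i) The expected payments of a random cascade that does not depend on the game are efficient, additive and strongly monotone. Anonymity is clear. Removing a leaf changes no other player's time, which gives null leaf out.

(ii) Fix the draws and an autonomous $A\ni i$, and let $u=\tau_i$. Run the process on the network induced by $A$. By induction in a topological order, $i$ leads in $G$ with $\{x:t_x\le u\}=A$ exactly when three conditions hold:
\begin{itemize}
\item in this smaller process $i$ leads and all times are at most $u$;
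\item every initial player outside $A$ has time greater than $u$;
\item every player outside $A$ with a parent in $A$ gets a time greater than $u$ when only those parents are used.
\end{itemize}
These conditions involve only edges that start in $A$. Hence the value is non-anticipating.

(iii) Fix the draws, let $F$ be incident to $i$, and use primes for $G-F$. Give deleted players time $\infty$. If $i$ does not lead in $G-F$, she gets zero there. Suppose that she leads, at time $u=\tau_i$. We prove in a topological order of $G$ that
\begin{equation}\label{eq:same}
t_x<u\ \text{ or }\ t'_x\le u\quad\Longrightarrow\quad t_x=t'_x.
\end{equation}
This is clear for initial players. If $x=i$ is an invitee, a parent $p$ in $G-F$ has $t'_p<d_i\le u$. Then $t_p=t'_p$, so $i$ also leads at time $u$ in $G$.

Let $x$ be another invitee. Any parent that $x$ loses is $i$ or a deleted player, and so has time at least $u$ in $G$. If $x$ is deleted, this gives $t_x\ge u$ and there is nothing to prove. Otherwise, by induction, $e_x<u$ implies $e'_x\le e_x$, and $e'_x\le u$ implies $e_x\le e'_x$. Under either hypothesis of~\eqref{eq:same}, these two implications give $e_x=e'_x$, and hence $t_x=t'_x$.

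Thus $i$ has the same past in both networks, and her step ends in a weakly larger coalition in $G$. Since $v$ is monotone, deleting $F$ does not help her.
\end{proof}

Part (iii) holds draw by draw. The incentives therefore remain exact if the designer pays according to one sampled cascade.

\section{The Only Two-Sided Solutions}

Throughout this section, $\phi$ is standard and two-sided DIC. We represent $\phi$ by a single random cascade on an infinite network that contains every finite one. Frequencies in this cascade provide a clock, and the incentive constraints then produce the deadlines.

We use de Finetti's theorem in its usual form~\cite{Kallenberg}: an infinite exchangeable sequence in a Borel space is conditionally i.i.d.\ given a random probability measure, which is the limit of its empirical distributions. We also use an elementary bound. Let $C,C'$ be disjoint finite sets, and let $\xi_j\in\{0,1\}$, $j\in C\cup C'$, be exchangeable under a measure of mass at most one. Expanding the square shows that their averages satisfy
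\begin{equation}\label{eq:var}
\int(\bar\xi_C-\bar\xi_{C'})^2\le \frac1{|C|}+\frac1{|C'|}.
\end{equation}

\subsection{One Cascade for All Networks}

Let $\Omega_{n,0}=\emptyset$ and $\Omega_{n,l+1}=\{(P,k):P\subseteq\Omega_{n,l},\ 1\le k\le n\}$. Put $\Omega_n=\Omega_{n,n}$ and $\Omega=\bigcup_n\Omega_n$. The parents of $(P,k)$ are the members of $P$, and we call $(P,k)$ a \emph{$P$-child}. Every finite $P\subseteq\Omega$ has infinitely many children, and the $\emptyset$-children are the initial players. Each player has finitely many ancestors, and each network has an ancestral copy in $\Omega$. Below, $P$ and $Q$ always denote finite sets.

The \emph{swap} of two $P$-children is the automorphism $\sigma$ that exchanges them and acts recursively by $\sigma(Q,k)=(\sigma Q,k)$ on everyone else. It moves only those two players and their descendants.

For $x\in\Omega\cup\{-\infty\}$ and $z\in\Omega$, let $q_P(x,z)$ be the limiting fraction of the players $j=(P,1),(P,2),\dots$ who lead and satisfy $x\prec j\prec z$. If the law of a cascade is invariant under swaps, this limit exists almost surely, since all but finitely many of the indicators are exchangeable.

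\begin{lemma}\label{lem:univ}
There is a random cascade on $\Omega$ whose law is invariant under swaps, which represents $\phi$ on every finite ancestral set, and for which almost surely
\begin{equation}\label{eq:freq}
q_P(x,z)\le q_Q(x,z)\qquad\text{for all }x,z\text{ and all }\emptyset\ne P\subseteq Q.
\end{equation}
\end{lemma}

\begin{proof}
For a finite set $C$ of $P$-children, let $X_C$ be the fraction who lead strictly between $x$ and $z$.

\emph{Step 1: large samples agree.} Let $P\ne\emptyset$, and let $B$ be a finite ancestral set containing $P$, $z$ and, if it is a player, $x$. Let $C,C'$ be disjoint sets of $P$-children outside $B$. We claim that in any cascade representing $\phi$ on an ancestral set containing these players,
\begin{equation}\label{eq:samples}
\E|X_C-X_{C'}|\le 2|B|\,\big(1/|C|+1/|C'|\big)^{1/2}.
\end{equation}
Let $w$ be the later of $x$ and the earliest member of $P$. The children counted by $X_C$ are exactly those strictly between $w$ and $z$. So $X_C$ is the positive part of the fraction with $j\prec z$ minus the fraction with $j\preceq w$. Both $z$ and $w$ are tied with leaders in $B$.

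For fixed $i\in B$, restrict the probability measure to the event that $i$ leads. By anonymity on $B\cup C\cup C'$, the indicators $\I(j\prec i)$ are exchangeable under this measure, and so are the indicators $\I(j\preceq i)$. Apply~\eqref{eq:var} and Cauchy--Schwarz to both, and sum over $i\in B$. This proves~\eqref{eq:samples}.

\emph{Step 2: a finite approximation.} Fix $n$. For every nonempty $P\subseteq\Omega_n$, add to $\Omega_n$ the $r$ leaves $C_P=\{(P,k):n<k\le n+r\}$. Run the Markov cascade on the resulting network $G$. We show that, for all $\emptyset\ne P\subseteq Q\subseteq\Omega_n$, $x\in\Omega_n\cup\{-\infty\}$ and $z\in\Omega_n$,
\begin{equation}\label{eq:approx}
\E(X_{C_P}-X_{C_Q})^+\longrightarrow0\qquad(r\to\infty).
\end{equation}

Put $g_P(T)=r^{-1}\sum_{j\in C_P\setminus T}p_j^G(T)$. Also put $h_P(T)=p_\ell^{G+\ell}(T)$, where $\ell$ is one further leaf with parent set $P$. A leaf with parents $Q$ can decline the invitations from $Q\setminus P$. Thus Theorem~\ref{thm:dic} gives $h_P\le h_Q$.

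We compare $g_P$ with $h_P$. As further leaves with parent set $P$ are added, the weights of the pasts of $\ell$ are consistent by~\eqref{eq:proj} and exchangeable in those leaves by anonymity. De Finetti's theorem gives, for each $R\subseteq G\setminus C_P$, a finite measure $\eta_R$ on $[0,1]$ such that
\[
h_P\{T:T\setminus C_P=R,\ |T\cap C_P|=c\}=\int\Bin(r,\theta)(c)\,d\eta_R(\theta).
\]
Each $j\in C_P$ plays the part of $\ell$ with one fewer sibling. So the same formula holds for $g_P$ with $\Bin(r-1,\theta)$. Both $g_P$ and $h_P$ are symmetric in $C_P$, and therefore
\[
\|g_P-h_P\|_1\le\int\|\Bin(r,\theta)-\Bin(r-1,\theta)\|_1\,d\eta(\theta),
\qquad \eta=\sum_R\eta_R.
\]
By~\eqref{eq:proj}, $\eta$ is the mixing measure for the networks consisting of $P$, its ancestors and added $P$-children, so it does not depend on $r$. At most one member of $C_P$ can lead after all the others. Hence $r\int\theta^{r-1}d\eta\le1$ for all $r$, and $\eta(\{1\})=0$. The integrand above equals $2\theta\max_c\Bin(r-1,\theta)(c)$, which tends to zero for $\theta<1$. By dominated convergence, $\|g_P-h_P\|_1\to0$.

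Let $Y_P$ be the sum of $g_P(T)/\pi(T)$ over the visited states $T$ with $x\in T$ and $z\notin T$. The first condition is omitted when $x=-\infty$. The number $rX_{C_P}$ counts the steps led by members of $C_P$ from such states, and $rY_P$ is the sum of their conditional probabilities. The difference is a sum of martingale differences, with second moment at most $\E[rX_{C_P}]\le r$. Each state $T\ne G$ is visited with probability $\pi(T)$, so
\[
\E(X_{C_P}-X_{C_Q})^+\le \frac2{\sqrt r}+\sum_T\big(g_P(T)-g_Q(T)\big)^+
\le\frac2{\sqrt r}+\|g_P-h_P\|_1+\|g_Q-h_Q\|_1.
\]
This proves~\eqref{eq:approx}.

\emph{Step 3: the limit.} For each $n$, choose $r\ge n$ so that the finitely many expectations in~\eqref{eq:approx} are at most $1/n$. Along a subsequence, the laws of the restrictions to every finite ancestral set converge. The limits are consistent and define a random cascade on $\Omega$ that represents $\phi$. A given swap is an automorphism of $G$ for all large $n$, and so preserves the law of the Markov cascade. It therefore preserves the limit law.

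Fix $\emptyset\ne P\subseteq Q$, $x$ and $z$, and take $B\supseteq Q$ as in Step~1. Let $C$ and $D$ consist of the first $k$ children of $P$ and of $Q$ outside $B$. Compare $C$ with $C_P$ and $D$ with $C_Q$ by~\eqref{eq:samples}. In the limit cascade this gives $\E(X_C-X_D)^+\le4|B|/\sqrt k$. Letting $k\to\infty$ proves~\eqref{eq:freq}, since there are only countably many choices of $P,Q,x,z$.
\end{proof}

\subsection{Recovering a Clock}

Fix the cascade of Lemma~\ref{lem:univ}. From now on, statements about it hold almost surely. Define the \emph{time} of a player by
\[
t(x)=q_\emptyset(-\infty,x)+\sup_{P\ne\emptyset}q_P(-\infty,x)\in[0,2],
\]
and write $t(P)=\min_{p\in P}t(p)$ for $P\ne\emptyset$. A swap preserves all but two child indices, so it carries frequencies and times along with the players.

Mark each $P$-child by her time if she leads, and by a special symbol if she follows. These marks are exchangeable. Let $\nu_P$ be the restriction to $[0,2]$ of their limiting empirical distribution, and let $|\nu_P|\le1$ be its mass. We abbreviate $\nu_{\{x\}}$ to $\nu_x$. Note that $|\nu_\emptyset|=1$.

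\begin{lemma}\label{lem:clock}
The following hold.
\begin{enumerate}
\item[(a)] $x\preceq z$ if and only if $t(x)\le t(z)$.
\item[(b)] Every $\nu_P$ is atomless. For $\emptyset\ne P\subseteq Q$, the measure $\nu_P$ is concentrated on $(t(P),2]$, and $\nu_P\le\nu_Q$.
\item[(c)] Suppose that a random element $Z$ is unchanged by swapping $j=(P,a)$ with $(P,b)$ for all large $b$. Then $\Pr(j\text{ leads},\ t(j)\in B\mid Z,\nu_P)=\nu_P(B)$ for Borel sets $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Time is non-decreasing along the cascade, so it suffices to separate two distinct leaders $x,z$. Name them so that $z$ is not an ancestor of $x$, and let $P$ be the parent set of $z$. Take $k$ children of $P$, including $z$ and excluding $x$ and her ancestors. When $x$ leads, at most $2(\varepsilon k+1)$ of them are leaders separated from $x$ by at most $\varepsilon k$ leaders of this sample. By symmetry, the probability that $x$ leads and $z$ is one of these is at most $2\varepsilon+2/k$.

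Let $k\to\infty$ and then $\varepsilon\to0$. It follows that when $x$ and $z$ both lead, a positive fraction $\delta$ of the $P$-children lead between them. If $P=\emptyset$, the first terms of $t(x)$ and $t(z)$ differ by $\delta$. Otherwise~\eqref{eq:freq} allows us to take the supremum over the supersets of $P$ only, and gives each of these a fraction at least $\delta$ between $x$ and $z$. So the second terms differ by at least $\delta$.

(b) An atom would give two leaders the same time. The statement about $(t(P),2]$ follows from the definition of a cascade. By the Glivenko--Cantelli theorem, $\nu_P((t(x),t(z)))=q_P(x,z)$, and likewise for $Q$. Since $\nu_P$ is atomless, its mass on an open interval is the supremum of its masses on subintervals whose endpoints are times of leading $P$-children. So~\eqref{eq:freq} gives $\nu_P\le\nu_Q$ on open intervals, and hence on Borel sets.

(c) For bounded measurable $h$, invariance shows that $\E[h(Z,\nu_P)\I(j\text{ leads},\,t(j)\in B)]$ is unchanged when $j$ is replaced by $(P,b)$ for large $b$. Average over $b$ and pass to the limit.
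\end{proof}

\subsection{Recovering the Deadlines}

So far we have used only the incentive to accept. The incentive to invite turns some of the inequalities $\nu_P\le\nu_Q$ into equalities. We say that $i$ \emph{dominates} $Q$ if every path from an initial player to a member of $Q$ contains $i$.

\begin{lemma}\label{lem:invite}
The following hold.
\begin{enumerate}
\item[(a)] If $z$ leads and $t(x)<t(z)$, then $\nu_z\le\nu_x$.
\item[(b)] Let $i\in Q$, and suppose that $i$ dominates $Q$ or that $\phi$ is non-anticipating. If $i$ leads and $t(Q)=t(i)$, then $\nu_Q=\nu_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) To $x$, $z$ and their ancestors add $k$ new $\{x\}$-children and $k$ new $\{x,z\}$-children. If $z$ withholds her invitations to the second group, all $2k$ leaves become symmetric. By~\eqref{eq:past}, this does not change the weights of her pasts. So~\eqref{eq:var} applies, and when $z$ leads, the two groups have the same limiting fraction before her.

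When also $x\prec z$, the children who are not before $z$ are exactly those who lead after $z$. Thus $\nu_x$ and $\nu_{\{x,z\}}$ give the same mass to $(t(z),2]$. Since $\nu_x\le\nu_{\{x,z\}}$, they agree on that interval. Finally, $\nu_z\le\nu_{\{x,z\}}$, and $\nu_z$ is concentrated on that interval.

(b) Let $H$ consist of $Q$ and its ancestors. Form $G_1$ by adding a leaf $\ell$ with parent set $Q$, and $G_2$ by adding it with the single parent $i$. Form $G'_1$ and $G'_2$ from these by letting $i$ withhold all her invitations except the one to $\ell$. Let $\U$ be the family of coalitions containing $\ell$. We claim that, for every autonomous $T\subseteq H\setminus Q$,
\begin{equation}\label{eq:four}
m_i^{G_1}(T,\U)\ge m_i^{G'_1}(T,\U)=m_i^{G'_2}(T,\U)=m_i^{G_2}(T,\U).
\end{equation}

The inequality is~\eqref{eq:dom}. In $G'_1$ and $G'_2$, the only step counted ends in $T+i+\ell$. These two networks differ only in edges to $\ell$ from surviving members of $Q-i$. If $i$ dominates $Q$, there are no such members. In any case they lie outside $T+i+\ell$, so non-anticipation also gives the first equality.

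For the last equality,~\eqref{eq:dom} gives $m_i^{G_2}(T,\U)\ge m_i^{G'_2}(T,\U)$ for \emph{every} past $T$. The sums over all pasts are equal by~\eqref{eq:proj}, because $\ell$ and her ancestors induce the same network in both. This proves~\eqref{eq:four}.

Let $W$ be the event that $i$ leads and $t(Q)=t(i)$. Sum~\eqref{eq:four} over $T$ and use Lemma~\ref{lem:clock}(c). We get
\[
\E\big[\I(W)(1-|\nu_Q|)\big]\ge\E\big[\I(W)(1-|\nu_i|)\big].
\]
Since $\nu_i\le\nu_Q$, the two measures are equal on $W$.
\end{proof}

By part (a), the measures $\nu_z$ of the leaders are totally ordered. Hence the setwise supremum
\begin{equation}\label{eq:kernel}
K_u=\sup\{\nu_z:z\text{ leads and }t(z)>u\}
\end{equation}
is an atomless measure of mass at most one, concentrated on times greater than $u$. An empty supremum is zero. The family $K=(K_u)_{u\in\mathbb R}$ is non-increasing and right-continuous in $u$, and it is unchanged by swaps.

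\begin{lemma}\label{lem:schedule}
We have $\nu_P\ge K_{t(P)}$ for all $P\ne\emptyset$, and $\nu_z=K_{t(z)}$ for every leader $z$. There is a random schedule with $\mu=\nu_\emptyset$ and
\begin{equation}\label{eq:lambda}
\lambda(d>u,\ \tau\in B)=K_u(B)\qquad(u\ge0).
\end{equation}
Its deadline value agrees with $\phi$ on any network that has an ancestral copy in $\Omega$ whose nonempty parent sets all satisfy $\nu_P=K_{t(P)}$ almost surely.
\end{lemma}

\begin{proof}
If $p$ is an earliest member of $P$, then $\nu_P\ge\nu_p\ge K_{t(p)}$ by Lemma~\ref{lem:invite}(a). For a leader $z$, we also have $\nu_z\le K_u$ for all $u<t(z)$. So $\nu_z=K_{t(z)}$ unless $t(z)$ is a discontinuity of $u\mapsto|K_u|$. The discontinuities form a countable set determined by $K$. Apply Lemma~\ref{lem:clock}(c) with $Z=K$. Since all the measures $\nu_P$ are atomless, no leader has her time in this set.

The function $(u,w)\mapsto K_u((w,\infty))$ is right-continuous. Its increment over a rectangle $(u,u']\times(w,w']$ is $(K_u-K_{u'})((w,w'])\ge0$. It vanishes when either argument is at least $2$, and is constant in each argument below $0$. It is therefore the joint survival function of a measure on pairs $(d,\tau)\in[0,2]^2$, of mass at most one. The $\tau$-marginal $K_{-1}$ is atomless. Also $d\le\tau$ almost everywhere, because $K_u((-\infty,u])=0$ for all rational $u$. Place the missing mass uniformly on the pairs $d=\tau\in[-2,-1]$. This defines $\lambda$ and gives~\eqref{eq:lambda}.

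For the last statement, list the players of the copy in a topological order, and let $j$ have parent set $P$. Let $Z$ consist of $K$, $\mu$ and the marks of the players listed before $j$. These marks determine the times of those players, and $Z$ satisfies the hypothesis of Lemma~\ref{lem:clock}(c). By assumption, $\nu_P$ is a function of $Z$. So given $Z$, player $j$ leads at a time in $B$ with probability $\mu(B)$ if she is initial, and $K_{t(P)}(B)$ if she is not. By~\eqref{eq:lambda}, this is the rule of the deadline process. The two cascades thus have the same law.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] A reward rule on forests extends to a standard two-sided DIC mechanism on all DAGs if and only if it is the restriction of a deadline value.
\item[(ii)] A mechanism on all DAGs is standard, non-anticipating and two-sided DIC if and only if it is a deadline value.
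\end{enumerate}
\end{theorem}

\begin{proof}
``$\Leftarrow$'': both parts follow from Theorem~\ref{thm:suff}.

``$\Rightarrow$'': let $P$ be a nonempty parent set in an ancestral copy of a network. Let $i$ be the leader tied with an earliest member of $P$, and put $Q=P+i$. If the network is a forest, then $P$ is a single player whose ancestors form a path, so $i$ dominates $Q$. Thus Lemma~\ref{lem:invite}(b) applies in both parts of the theorem. Together with Lemma~\ref{lem:schedule}, it gives
\[
K_{t(P)}\le\nu_P\le\nu_Q=\nu_i=K_{t(i)}=K_{t(P)}.
\]
The last statement of Lemma~\ref{lem:schedule} completes the proof. The random schedule there does not depend on the network.
\end{proof}

Non-anticipation cannot be removed from part (ii).

\begin{example}\label{ex:look}
Give all players independent uniform times. An invitee keeps her time if one of her parents is initial and has a later time. Otherwise she is moved to the front. Pay the expected marginal contributions in $v^G$ along the resulting order. This mechanism is standard.

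It is also two-sided DIC. A moved player gets zero, and declining invitations never saves a player from being moved. An edge $(i,j)$ affects whether $j$ is moved only when $j$ precedes $i$ in either case. So a player who deletes incident edges and is not moved keeps the same past, and can only shrink her step.

On forests every invitee gets zero. In a deadline value with this property, invitees never lead. But in the network $s\to j\leftarrow s'$ with $v(S)=\I(j\in S)$, this mechanism pays $j$ one third. Hence it is not a deadline value.
\end{example}

\section{Query Networks and the Permission Shapley Value}

\subsection{What a Finder Can Be Paid}

Zhang and Zhao call a mechanism $1$-structurally fair if an inviter always earns at least as much as her invitee, and they use weights to adjust this ratio. Between invitees in a forest, the incentives alone impose this inequality.

\begin{theorem}\label{thm:fair}
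Let $\phi$ be standard and two-sided DIC. If $G$ is a forest and an invitee $i$ is the parent of $j$, then $\phi_i(G,v)\ge\phi_j(G,v)$ for every game $v$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume that $\phi$ is a deadline value. Exchanging the draws of $i$ and $j$ preserves their distribution. So it suffices to show that $i$ earns at least as much after the exchange as $j$ did before it.

Suppose that $j$ originally leads, at time $u$. Every invitee $x$ satisfies $d_x\le t_x$, so $\max(e_i,d_i)\le t_i<d_j\le u$. After the exchange, $i$ therefore leads at time $u$. Times outside her subtree are unchanged, so her past is contained in the original past of $j$.

Now consider a proper descendant of $i$ whose original time was at most $u$. She and all players strictly between $i$ and her have deadlines at most $u$ after the exchange. They all follow at time $u$. Thus the step of $i$ ends in a superset of the coalition in which the step of $j$ ended. Monotonicity of $v$ finishes the proof.
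\end{proof}

The smallest query network to which this applies is
\[
\textbf{Instance I:}\qquad s\to a\to b,\qquad v(S)=\I(b\in S).
\]
Here the DARPA rule pays $1/4$ to $a$ and $1/2$ to the finder $b$. No standard two-sided DIC mechanism agrees with it even on this instance.

The incentive to accept is essential for this conclusion. Order the players by distance from the initial set, break ties uniformly, and pay marginal contributions, as in the layered approach of~\cite{ZZZ}. This mechanism is standard. It is DIC because a player's invitations affect only later layers. Yet it pays everything to $b$.

\begin{corollary}\label{cor:weights}
The $f$-weighted permission Shapley value on forests extends to a standard two-sided DIC mechanism if and only if $f(1)=f(2)=f(3)=\cdots$.
\end{corollary}

\begin{proof}
The weighted random order is generated by independent times on $[0,1]$, with distribution function $u^{f(k)}$ at depth $k$~\cite{Owen,KS}. If all invitees have the same weight, this is a deadline value with $d=\tau$.

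Conversely, suppose that an extension exists. Take $x,z\in\Omega$ at depths $k,l\ge0$ on two disjoint ancestral paths. Suppose that $z$ leads and $x\prec z$. By Lemma~\ref{lem:invite}(a), the fraction of $\{x\}$-children after $z$ is then at least the fraction of $\{z\}$-children after $z$.

This assertion concerns only the step of $z$ within a forest. By Lemma~\ref{lem:flow}, the law of that step is determined by the rule on forests. So the assertion also holds for the independent times. There the event has positive probability, and the two fractions are $1-u^{f(k+1)}$ and $1-u^{f(l+1)}$, where $u\in(0,1)$ is the time of $z$. Hence $f(k+1)\ge f(l+1)$ for all $k,l\ge0$.
\end{proof}

\subsection{From Three Players to All DAGs}

We now consider mechanisms that pay the finder as much as Theorem~\ref{thm:fair} allows relative to her inviter. We need one more instance:
\[
\textbf{Instance II:}\qquad s\to a\ \text{ and an isolated initial player }s',\qquad v(S)=\I(\{s',a\}\subseteq S).
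\]
In both instances all three players are indispensable in $v^G$, so the permission Shapley value divides equally. The next theorem does not assume non-anticipation.

\begin{theorem}\label{thm:rigid}
Let $\phi$ be standard and two-sided DIC.
\begin{enumerate}
\item[(i)] Suppose that $\phi_b\ge\phi_a$ in Instance I. Then there is a non-decreasing $\Gamma:[0,1]\to[0,1]$ such that, for every DAG with a single initial player $s$, every game and every invitee $j$,
\[
\phi_j(G,v)=\int_0^1\Gamma(u)\,\E\big[v^G(S_u+s+j)-v^G(S_u+s)\big]\,du.
\]
Here $S_u$ contains each other invitee independently with probability $u$.
\item[(ii)] If $\phi$ divides equally in Instances I and II, then it is the permission Shapley value on every DAG and every game.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the random schedule of Lemma~\ref{lem:schedule}, whose deadline value agrees with $\phi$ on forests. In Instance I,
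\begin{align*}
\phi_b&=\Pr(d_a\le\tau_s<d_b)+\Pr(\tau_s<d_a,\ \tau_a<d_b),\\
\phi_a&=\Pr(\tau_s<d_a,\ d_b\le\tau_a)=\Pr(\tau_s<d_b,\ d_a\le\tau_b),
\end{align*}
where the last equality exchanges the draws of $a$ and $b$. Subtracting gives
\begin{equation}\label{eq:overlap}
\phi_a-\phi_b=\Pr\big(\tau_s<\min(d_a,d_b)\ \text{ and }\ [d_a,\tau_a]\cap[d_b,\tau_b]\ne\emptyset\big).
\end{equation}

Under either hypothesis, this probability is zero. So almost every schedule satisfies
\[
\mu((-\infty,y))\,\lambda(y<d<y'<\tau)^2=0\qquad\text{for all rational }y<y'.
\]
Let $c\ge0$ be the least point of the support of $\mu$. It follows that $d=\tau$ for $\lambda$-almost every draw with $d>c$. By~\eqref{eq:lambda},
\begin{equation}\label{eq:tail}
K_u\text{ is the restriction of }K_c\text{ to }(u,2]\qquad(u\ge c).
\end{equation}
All times are at least $c$, and $\nu_P$ is concentrated on $(t(P),2]$. Hence, to prove $\nu_P=K_{t(P)}$, it is enough to prove $\nu_P\le K_c$.

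An invitee with $d\le c$ always follows. We may replace every such draw by $d=\tau$ uniform on $[-2,-1]$ without changing the deadline value. All intervals are now points, so this value pays marginal contributions in $v^G$ along the order of the $\tau_x$. Let $M$ and $L$ be the continuous distribution functions of $\tau$ for initial players and for invitees. Both depend on the random schedule.

(i) In a copy of a network with one initial player $s$, this player leads, is earliest, and dominates every parent set $P\ne\emptyset$. Lemmas~\ref{lem:invite}(b) and~\ref{lem:schedule} give
\[
\nu_P\le\nu_{P+s}=\nu_s=K_{t(s)}\le K_c.
\]
So $\phi$ agrees with the deadline value on this network. Given the schedule and $\tau_s$, the invitees' values $L(\tau_j)$ are independent and uniform. They are therefore independent of $L(\tau_s)$, and applying $L$ almost surely preserves the order of all players. Since $v^G$ vanishes on coalitions without $s$, the formula holds with $\Gamma(u)=\Pr(L(\tau_s)<u)$.

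(ii) The reward of $b$ in Instance I is $\E\int ML\,dL$, and the reward of $a$ in Instance II is $\E\int M^2\,dL$. Both equal $1/3$, and so does $\int L^2\,dL$. Therefore
\[
\E\int(M-L)^2\,dL=\frac13-\frac23+\frac13=0.
\]
By continuity, $M=L$ on the support of $dL$. Since both are distribution functions, monotonicity extends this equality to the whole line. Thus the deadline value is the permission Shapley value.

It remains to show that $\phi$ agrees with it on all DAGs. We have $L(c)=M(c)=0$, so the replaced draws have mass zero, and $|K_c|=1$. Let $P\ne\emptyset$, and let $z$ be a leader with $t(z)>c$. The measure $\nu_{P+z}$ has mass at most one and is at least as large as both $\nu_P$ and $\nu_z$. Hence, for every Borel set $B\subseteq[0,2]$,
\[
\nu_P(B)\le1-\nu_z([0,2]\setminus B).
\]
Taking the infimum over $z$ and using~\eqref{eq:kernel} gives $\nu_P(B)\le1-K_c([0,2]\setminus B)=K_c(B)$. By~\eqref{eq:tail} and Lemma~\ref{lem:schedule}, $\phi$ equals the deadline value on every network.
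\end{proof}

\section{Conclusion}

For standard mechanisms, we have characterized invitation incentives by a dominance condition on steps. When invitees may also decline, the available rules on forests are exactly the deadline values, and the same holds on all DAGs for non-anticipating mechanisms. Requiring the incentives on DAGs thus restricts what can be paid even along a single chain. It excludes the DARPA rule, and equal division in two small instances leaves only the permission Shapley value.

The proofs use additivity and networks of unbounded size, and we do not know what remains true without them. Another open problem is to describe explicitly the anticipating mechanisms, such as the one in Example~\ref{ex:look}, outside forests.

\end{document}
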